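\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exa}{Example}
\newcommand{\T}{\mathbf{T}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathfrak{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\ }
\newcommand{\cond}[1]{\medskip Condition {\bf #1}:\ }
\begin{document}

\centerline{\Large Uniform relaxation on an infinite horizon and}
\centerline{\Large the stability of the adjoint variable}
\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
For a control system that is continuously differentiable in the state, we ask
when a relaxed trajectory is a uniform limit, on the whole half-line, of ordinary
trajectories with the same initial state. If it is not, then it has an abnormal
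Pontryagin multiplier satisfying a boundary condition at infinity. When the
adjoint variable is Lyapunov stable uniformly in the initial time, this multiplier
satisfies the transversality condition $\psi(t)\to0$. For systems that are
uniformly differentiable along the trajectory, the same holds under an exponential
dichotomy, and a periodic first approximation yields a bounded multiplier. In each
of these three classes the resulting test is the best one that depends only on the
first approximation. For a relaxed equilibrium with one uncontrollable mode, in a
system controlled through integrators, a frequency test decides the question
outside degenerate cases.
\end{abstract}

\head{Definitions and notation.}
Put $\T=[0,\infty)$ and $\X=\R^m$. States are columns and adjoint variables are
rows. We use Euclidean norms and the associated operator norms. For a function $x$
on $\T$ let $\|x\|_C=\sup_{t\in\T}\|x(t)\|\in[0,\infty]$. The derivative of a map
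$W$ is denoted by $DW$.

\head{Control system.}
Let $P\subset\R^d$ be compact, and consider
\begin{equation}\label{sys}
 \dot x=f(t,x,u),\qquad x(0)=0,\qquad t\in\T,\quad u\in P.
\end{equation}

\cond{I} a) $f$ is measurable in $t$ and differentiable in $x$, and $f$, $f_x$ are
continuous in $(x,u)$;
b) for $x$ in any bounded set and $u\in P$, the norm $\|f_x\|$ is bounded by a
locally integrable function of $t$;
c) $\|f(t,x,u)\|\le L(t)(1+\|x\|)$ with $L$ locally integrable.
\medskip

The ordinary controls are the measurable maps $\T\to P$; they form the set $\U$.
A relaxed control is a weakly measurable map $\eta$ from $\T$ to the probability
measures on $P$. We write $f(t,x,\eta(t))$ for $\int_Pf(t,x,p)\,\eta(t)(dp)$, and
likewise for other functions. The trajectory of \eqref{sys} under $\eta$ is
$\varphi(\eta)$.

We use two standard facts about a bounded time interval \cite[Chs.~IV, VI]{warga}.
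First, the relaxed controls with the weak-$*$ topology form a metrizable compact
space in which the ordinary controls are dense. Second, the solution depends
continuously, in the uniform norm, on the initial state and the relaxed control.
Passing to the limit in the variational equation gives the same continuity for the
derivative of the solution with respect to the initial state.

\head{Approximation problem.}
Khlopin \cite{kh1} relaxes \eqref{sys} in the compact-open topology. He also uses
stability of the adjoint variable to study the necessity, for optimal processes,
of the condition
\begin{equation}\label{trans}
 \lim_{t\to\infty}\psi(t)=0.
\end{equation}
We ask what becomes of the relaxation in the uniform topology. The answer will
again involve stability and \eqref{trans}, although nothing is optimized.

Fix a relaxed control $\eta^0$ and put $x^0=\varphi(\eta^0)$. Call $x^0$
\emph{realizable} if
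\[
 \inf_{u\in\U}\|\varphi(u)-x^0\|_C=0 .
\]
Ingalls, Sontag and Wang \cite{isw1,isw2} proved that uniform approximation is
always possible if the initial state may be moved slightly. They also gave a
trajectory that is not realizable. Realizability depends only on the values of $f$
for $\|x-x^0(t)\|\le1$. In the examples and in the section on equilibria we
therefore tacitly obtain {\bf I}c by a cutoff.

Introduce the relations of the maximum principle with zero payoff multiplier:
\begin{gather}
 \dot x=f(t,x,\eta^0(t)),\label{sx}\\
 \dot\psi=-\psi f_x(t,x,\eta^0(t)),\label{spsi}\\
 \psi(t)f(t,x^0(t),\eta^0(t))=\max_{p\in P}\psi(t)f(t,x^0(t),p).\label{max}
\end{gather}
An \emph{abnormal multiplier} is a nonzero solution of \eqref{spsi} with $x=x^0$
that satisfies \eqref{max} almost everywhere on $\T$.

Let $\phi_t(\zeta)$ be the solution of \eqref{sx} with $x(0)=\zeta$. Each $\phi_t$
is a $C^1$ diffeomorphism of $\X$. Put
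\[
 X(t)=D\phi_t(0),\quad A(t)=f_x(t,x^0(t),\eta^0(t)),\quad
 a(t,p)=f(t,x^0(t),p)-\dot x^0(t).
\]
We call $(A,a)$ the \emph{first approximation}. It determines the abnormal
multipliers: they are the functions $\psi=eX^{-1}$, $e\ne0$, such that
$\psi(t)a(t,p)\le0$ for almost all $t$ and all $p\in P$.

\head{Existence of a tracking control.}
We first show that a single ordinary control reproduces a whole family of
solutions of \eqref{sx}, after a $C^1$-small change of their initial states.

\begin{prop}\label{wave}
Assume {\bf I}. Let $S\ge0$, $\eps>0$, and let $B\subset\X$ be a closed ball.
There are an ordinary control $v$ on $[S,\infty)$ and a map $W\in C^1(B,\X)$ with
$\|W-\phi_S^{-1}\|_{C^1(B)}\le\eps$ such that the solutions $\chi_t(y)$ of
$\dot x=f(t,x,v(t))$, $x(S)=y$, satisfy
\[
 \|\chi_t(y)-\phi_t(W(y))\|\le\eps\qquad(t\ge S,\ y\in B).
\]
\end{prop}

\begin{proof}
Take a ball $B'$ containing the closed $\eps$-neighbourhood of $\phi_S^{-1}(B)$.
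Choose $1\le\Lambda_0\le\Lambda_1\le\dots$ so that $\phi_t$ is
$\Lambda_k$-Lipschitz on $B'$ for $t\le S+k+1$.

We define $v$ successively on the intervals $I_k=[S+k,S+k+1]$. Put
$W_t=\phi_t^{-1}\circ\chi_t$, so that $W_S=\phi_S^{-1}$. If $\eta^0$ were used on
$I_k$, then $W_t$ would not change there. By density and continuous dependence,
we can choose an ordinary $v$ on $I_k$ with
\[
 \|W_t-W_{S+k}\|_{C^1(B)}\le 2^{-k-2}\eps/\Lambda_k\qquad(t\in I_k).
\]
Then $W_t$ converges in $C^1(B)$ to some $W$. All these maps are within $\eps$ of
$W_S$, so they take values in $B'$. For $t\in I_k$ we have
$\|W_t-W\|_{C^1(B)}\le\eps/\Lambda_k$. Since $\chi_t=\phi_t\circ W_t$, the
required estimate follows.
\end{proof}

\head{Transversality conditions.}
Let $\Gamma$ be the set of rows $e$ with the following property. For every
$\eps>0$ there are $\zeta\in\X$, times $0\le t_0\le\dots\le t_m$ and rows
$q_0,\dots,q_m$ such that
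\begin{equation}\label{chain}
\begin{gathered}
 \max_{t\le t_m}\|\phi_t(\zeta)-x^0(t)\|<\eps,\qquad
 \sum_{j=0}^m\|q_j\|<\eps,\\
 \Big\|e-\sum_{j=0}^mq_jD\phi_{t_j}(\zeta)\Big\|<\eps .
\end{gathered}
\end{equation}
In other words, along a trajectory that stays near $x^0$, an adjoint variable
starting near $e$ can be brought to zero by $m+1$ small jumps. The set $\Gamma$
is closed. The next statement needs no asymptotic assumptions.

\begin{prop}\label{main}
Assume {\bf I}. If $x^0$ is not realizable, then there is an abnormal multiplier
$\psi$ with $\psi(0)\in\Gamma$.
\end{prop}

\begin{proof}
For $S>0$ let $K_S$ be the set of unit rows $e\in\Gamma$ for which $eX^{-1}$
satisfies \eqref{max} almost everywhere on $[0,S]$. These sets are compact and
decrease with $S$. It is enough to show that each is nonempty.

Fix $S$, and a closed ball $B$ whose interior contains all the points
$\varphi(\eta)(S)$. Put
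\[
 \Theta_T(\zeta)=\max_{t\le T}\|\phi_t(\zeta)-x^0(t)\|,\qquad
 \Theta_\infty=\sup_T\Theta_T .
\]
The function $\Theta_\infty:\X\to[0,\infty]$ is lower semicontinuous, and
$\Theta_\infty(0)=0$.

\emph{Step 1: an auxiliary problem.}
Choose ordinary controls $\bar u_k\to\eta^0$ on $[0,S]$ with
$\|\phi_S^{-1}(\varphi(\bar u_k)(S))\|\le k^{-2}/2$. Take $v_k$, $W_k$ from
Proposition~\ref{wave} with $\eps=k^{-2}/2$. The pairs $(u,\zeta)$, where $u$ is
an ordinary control on $[0,S]$ and $\zeta\in\X$, form a complete metric space
under the distance $\int_0^S\|u-\tilde u\|\,dt+\|\zeta-\tilde\zeta\|$. On this
space the function
\[
 \Phi_k(u,\zeta)=\|\zeta-W_k(\varphi(u)(S))\|+\tfrac1k\Theta_\infty(\zeta)
\]
is nonnegative and lower semicontinuous, and $\Phi_k(\bar u_k,0)\le k^{-2}$.
Ekeland's principle \cite{eke} gives a pair $(u_k,\zeta_k)$ within distance $1/k$
of $(\bar u_k,0)$ that satisfies $\Phi_k(u_k,\zeta_k)\le k^{-2}$ and is the unique
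minimizer of
\begin{equation}\label{eke}
 \Phi_k(u,\zeta)+\frac1k\int_0^S\|u-u_k\|\,dt+\frac1k\|\zeta-\zeta_k\| .
\end{equation}
In particular $\Theta_\infty(\zeta_k)\le1/k$. Weak-$*$ convergence can be tested
on products of a bounded function of $t$ and a Lipschitz function of $p$. Hence
$u_k\to\eta^0$, and $x_k=\varphi(u_k)$ tends to $x^0$ uniformly on $[0,S]$.

Put $w_k=W_k(x_k(S))$. If $w_k=\zeta_k$, then $u_k$ followed by $v_k$ generates a
trajectory within $k^{-2}+k^{-1}$ of $x^0$ on $[S,\infty)$. Since $x^0$ is not
realizable, this happens for only finitely many $k$. Passing to a subsequence, we
may assume that the rows $e_k=(\zeta_k-w_k)^\top/\|\zeta_k-w_k\|$ are defined and
converge to a unit row $e$. We show that $e\in K_S$.

\emph{Step 2: variation of $u$.}
With $\zeta=\zeta_k$, minimizing \eqref{eke} is a free endpoint problem on $[0,S]$
whose terminal cost is $C^1$ near $x_k(S)$. Let $X_k$ be the fundamental matrix of
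the variational equation along $(x_k,u_k)$, with $X_k(0)=I$. The maximum principle
\cite[Theorem 5.2.1]{clarke} gives
\begin{equation}\label{approx}
 \psi_k(t)\big(f(t,x_k(t),p)-f(t,x_k(t),u_k(t))\big)
 \le\tfrac1k\operatorname{diam}P
\end{equation}
for almost all $t\le S$ and all $p\in P$, where
\[
 \psi_k(t)=e_k\,DW_k(x_k(S))\,X_k(S)X_k^{-1}(t).
\]
We have $X_k\to X$ uniformly on $[0,S]$ and $DW_k(x_k(S))\to X^{-1}(S)$. Thus
$\psi_k\to eX^{-1}$ uniformly. Integrating \eqref{approx} over an interval
$[s_1,s_2]\subset[0,S]$ and passing to the limit, we get
$\int_{s_1}^{s_2}eX^{-1}(t)a(t,p)\,dt\le0$. Letting $p$ run through a countable
dense subset of $P$ gives \eqref{max} almost everywhere on $[0,S]$.

\emph{Step 3: variation of $\zeta$.}
Fix $k$, and for $T\le\infty$ put
\[
 b_T(\zeta)=\|\zeta-w_k\|+\tfrac1k\|\zeta-\zeta_k\|+\tfrac1k\Theta_T(\zeta).
\]
The point $\zeta_k$ is the unique minimizer of $b_\infty$. For finite $T$ let
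$\zeta^T$ minimize the continuous coercive function $b_T$. Since
\begin{equation}\label{trunc}
 b_T(\zeta^T)\le b_\infty(\zeta_k),
\end{equation}
the points $\zeta^T$ are bounded. The functions $b_T$ increase with $T$, so any
limit point $\zeta^*$ of $\zeta^T$ as $T\to\infty$ satisfies
$b_T(\zeta^*)\le b_\infty(\zeta_k)$ for every finite $T$. Hence $\zeta^*=\zeta_k$.
Thus $\zeta^T\to\zeta_k$, and \eqref{trunc} gives
$\limsup\Theta_T(\zeta^T)\le\Theta_\infty(\zeta_k)\le1/k$.

Fix $T$ so large that $\zeta=\zeta^T$ differs from $w_k$, that
$\Theta_T(\zeta)<2/k$, and that $\tilde e=(\zeta-w_k)^\top/\|\zeta-w_k\|$ is
within $1/k$ of $e_k$. Put
\[
 N(h)=\max_{t\le T}\|D\phi_t(\zeta)h\|\ge\|h\|.
\]
As $s\downarrow0$ we have $\Theta_T(\zeta-sh)\le\Theta_T(\zeta)+sN(h)+o(s)$.
Minimality of $\zeta$ therefore gives $\tilde eh\le\frac2kN(h)$ for all $h\in\X$.
Now $N$ is the support function of the compact set
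$\{qD\phi_t(\zeta):\|q\|\le1,\ t\le T\}$, so $\frac k2\tilde e$ lies in the convex
hull of this set. By Carath\'eodory's theorem,
\[
 \tilde e=\sum_{j=0}^mq_jD\phi_{t_j}(\zeta),\qquad t_j\le T,\qquad
 \sum_{j=0}^m\|q_j\|\le\frac2k .
\]
Since $k$ is arbitrarily large and $e_k\to e$, we obtain $e\in\Gamma$.
\end{proof}

Stability turns the inclusion $\psi(0)\in\Gamma$ into \eqref{trans}.

\cond{II} Every abnormal multiplier $\psi^0$ is \emph{uniformly stable}. This
means that for each $\eps>0$ there is $\delta>0$ with the following property.
If $0\le s\le t$ and a solution $(x,\psi)$ of \eqref{sx}, \eqref{spsi} satisfies
$\|x-x^0\|<\delta$ on $[s,t]$ and $\|\psi(s)-\psi^0(s)\|<\delta$, then
$\|\psi(t)-\psi^0(t)\|<\eps$.

\begin{prop}\label{stab}
Assume {\bf I}, {\bf II}. If $x^0$ is not realizable, then some abnormal
multiplier satisfies \eqref{trans}.
\end{prop}

\begin{proof}
Take $\psi$ from Proposition~\ref{main}, and let $\eps>0$. Put
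$\delta_{m+1}=\eps$. For $i=m,\dots,0$ choose $\delta_i\in(0,\delta_{i+1}/2]$ that
corresponds in {\bf II} to the accuracy $\delta_{i+1}/2$. Take the data
\eqref{chain} for $e=\psi(0)$ with accuracy $\delta_0$. Put $t_{-1}=0$ and
\[
 \psi_i(t)=\sum_{j=i}^mq_jD\phi_{t_j}(\zeta)\,D\phi_t(\zeta)^{-1}
 \quad(0\le i\le m),\qquad \psi_{m+1}=0 .
\]
Each $\psi_i$ solves \eqref{spsi} along $\phi_t(\zeta)$, and
$\psi_{i+1}(t_i)=\psi_i(t_i)-q_i$.

We claim that $\|\psi_i(t_{i-1})-\psi(t_{i-1})\|<\delta_i$ for $0\le i\le m+1$.
For $i=0$ this is part of \eqref{chain}. If it holds for some $i\le m$, then
{\bf II} gives $\|\psi_i(t_i)-\psi(t_i)\|<\delta_{i+1}/2$. Since
$\|q_i\|<\delta_{i+1}/2$, it holds for $i+1$. The case $i=m+1$ reads
$\|\psi(t_m)\|<\eps$. Thus $\inf_{\T}\|\psi\|=0$.

Finally, {\bf II} with $x=x^0$ and the linearity of \eqref{spsi} give a constant
$C$ with
\begin{equation}\label{lin}
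 \|X(s)X^{-1}(t)\|\le C\qquad(0\le s\le t).
\end{equation}
Hence $\|\psi(t)\|\le C\|\psi(s)\|$ for $s\le t$, and \eqref{trans} follows.
\end{proof}

To give a sufficient condition for {\bf II}, put
\[
 \kappa_\delta(t)=\max_{\|y\|\le\delta}\|f_x(t,x^0(t)+y,\eta^0(t))-A(t)\| .
\]

\cond{II$'$} Estimate \eqref{lin} holds, and $\kappa_\delta$ is integrable on $\T$
for some $\delta>0$.
\medskip

Under {\bf II$'$} the function $\psi^0$ is bounded, and
$\int_\T\kappa_\delta\to0$ as $\delta\to0$ by dominated convergence. For the
solutions considered in {\bf II}, variation of constants gives
\[
 \|\psi(t)-\psi^0(t)\|\le C\delta
 +C\int_s^t\kappa_\delta\,\big(\|\psi^0\|_C+\|\psi-\psi^0\|\big).
\]
Gronwall's inequality now yields {\bf II}.

Next let $g(t,x,u)$ be a scalar function that meets the requirements of {\bf I},
and put $J_T(\eta)=\int_0^Tg(t,\varphi(\eta)(t),\eta(t))\,dt$. We do not assume
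that $J_T$ converges as $T\to\infty$.

\begin{cor}
Assume {\bf I}. Suppose that {\bf II} holds with \eqref{spsi} replaced by
$\dot\psi=-\psi f_x-\lambda g_x$, for all constants $|\lambda|<\delta$. If no
abnormal multiplier satisfies \eqref{trans}, then for every $\eps>0$ there is
$u\in\U$ with
\[
 \|\varphi(u)-x^0\|_C<\eps,\qquad \sup_{T\in\T}|J_T(u)-J_T(\eta^0)|<\eps .
\]
\end{cor}

\begin{proof}
Adjoin $J_t$ to the state. If the assertion fails, Proposition~\ref{main} gives a
multiplier $(\psi,\lambda)\ne0$ of the extended system whose initial value lies in
the extended set $\Gamma$. The last column of the extended matrix $D\phi_t$ is
$(0,\dots,0,1)^\top$. So \eqref{chain} gives $|\lambda|<2\eps$ for every $\eps$,
and $\lambda=0$. Then $\psi$ is an abnormal multiplier of \eqref{sys}, and by
hypothesis $(\psi,0)$ is uniformly stable in the extended system. The proof of
Proposition~\ref{stab} uses the stability of this multiplier only. It gives
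\eqref{trans}, a contradiction.
\end{proof}

\begin{exa}\label{nonuni}
Uniformity in $s$ cannot be dropped from {\bf II}. Let $P=\{-1,1\}^2$, let $c$ be
the indicator of $[0,1]$, and consider
\[
 \dot x_1=u_1,\qquad \dot x_2=c(t)x_1^2,\qquad
 \dot x_3=\frac{2x_3}{1+t}+x_2+c(t)u_2 .
\]
Let $\eta^0$ have mean zero, so that $x^0=0$. For $t\ge1$, an ordinary trajectory
has $x_2=\sigma$ and $x_3=C(1+t)^2-\sigma(1+t)$ with constants $\sigma>0$ and $C$.
It is unbounded, so $x^0$ is not realizable.

The solutions of \eqref{sx}, \eqref{spsi} have $x_1$ constant and
\[
 \psi_3=\frac{\psi_3(0)}{(1+t)^2},\qquad
 \psi_2=\psi_2(0)-\frac{t\,\psi_3(0)}{1+t},\qquad
 \dot\psi_1=-2c(t)x_1\psi_2 .
\]
Thus $\psi$ is Lyapunov stable. It even converges as $t\to\infty$, uniformly on
bounded sets of initial data. Yet the abnormal multipliers are the nonzero
constants $(0,\psi_2,0)$, and none of them satisfies \eqref{trans}. The same
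formulas show that Proposition~\ref{main} would be false if \eqref{chain} allowed
only one jump.
\end{exa}

For uniformly differentiable systems, stability can be replaced by assumptions on
the first approximation.

\cond{III} $\operatorname{ess\,sup}_{\T}\kappa_\delta\to0$ as $\delta\to0$.

\cond{IV} $X$ has an exponential dichotomy. That is, for some projection $R$, some
$K,\alpha>0$ and all $0\le s\le t$,
\[
 \|X(t)RX^{-1}(s)\|+\|X(s)(I-R)X^{-1}(t)\|\le Ke^{-\alpha(t-s)}.
\]

\cond{V} $A$ and $a$ are periodic in $t$, with a common period $\tau$.

\begin{prop}\label{first}
Assume {\bf I}, {\bf III}, and let $x^0$ be not realizable. Under {\bf IV}, some
abnormal multiplier tends to zero exponentially. Under {\bf V}, some abnormal
multiplier is bounded on $\T$.
\end{prop}

\begin{proof}
Under {\bf IV} put $\gamma=0$. Under {\bf V} let $R$ be the spectral projection of
$M=X(\tau)$ for the eigenvalues in the open unit disc, and take a small
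$\gamma>0$. In both cases $Y(t)=e^{\gamma t}X(t)$ has an exponential dichotomy
with projection $R$. Hence the operator
\[
 (\mathcal Gb)(t)=\int_0^tY(t)RY^{-1}(s)b(s)\,ds
 -\int_t^\infty Y(t)(I-R)Y^{-1}(s)b(s)\,ds
\]
is bounded on $L^\infty(\T,\X)$.

Take $\psi$ from Proposition~\ref{main}, and let $h\in\operatorname{im}R$. For the
data \eqref{chain} with $e=\psi(0)$, put
$\Delta(t)=f_x(t,\phi_t(\zeta),\eta^0(t))-A(t)$ on $[0,t_m]$ and $\Delta=0$
afterwards. By {\bf III}, $\Delta\to0$ in $L^\infty$ as $\eps\to0$. For small
$\eps$ the contraction principle gives a bounded solution of
$y=Yh+\mathcal G(\Delta y)$, and $\|y-Yh\|_C\to0$ as $\eps\to0$. Since
$\dot y=(A+\gamma I+\Delta)y$, we have $D\phi_t(\zeta)y(0)=e^{-\gamma t}y(t)$ on
$[0,t_m]$. By \eqref{chain}, $|\psi(0)y(0)|\le2\eps\|y\|_C$. In the limit
$\psi(0)h=0$, and so $\psi(0)R=0$.

Under {\bf IV} it follows that $\psi(t)=\psi(0)(I-R)X^{-1}(t)$ decays
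exponentially.

Under {\bf V} let $\mathcal C$ be the set of rows $e$ such that $eR=0$ and
$eX^{-1}$ satisfies \eqref{max}. This is a closed convex cone, and we have just
shown that $\mathcal C\ne\{0\}$. By periodicity it is invariant under
$e\mapsto eM^{-1}$. On $\{e:eR=0\}$ this map has spectral radius at most one.

If $\mathcal C$ contains no line, Brouwer's theorem applied to a compact base of
$\mathcal C$ gives an eigenvector $e\in\mathcal C$. Otherwise
$\mathcal C\cap(-\mathcal C)$ is a nonzero invariant subspace, and it contains a
nonzero real part $e$ of a complex eigenvector. In either case the sequence
$eM^{-n}$, $n\ge0$, is bounded. Then $eX^{-1}$ is a bounded abnormal multiplier.
\end{proof}

We turn to the converse. When comparing systems we keep $P$, $\eta^0$ and $x^0$
fixed. Whether $x^0$ is itself an ordinary trajectory depends only on $a$.

\begin{prop}\label{conv}
Assume {\bf I}. Suppose that $x^0$ is not an ordinary trajectory and has a bounded
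abnormal multiplier $\psi$. Then $x^0$ is not realizable in some system that
satisfies {\bf I}, {\bf III} and has the same first approximation. If $\psi$
satisfies \eqref{trans}, this system can be chosen so that $\kappa_\delta$
vanishes for large $t$ and $\|\varphi(u)(t)-x^0(t)\|\to\infty$ for every $u\in\U$.
\end{prop}

\begin{proof}
For some $S$ the restriction of $x^0$ to $[0,S]$ is not an ordinary trajectory;
otherwise we could concatenate controls on unit intervals. Put $y=x-x^0(t)$ and
consider
\[
 \dot y=A(t)y+a(t,u)
 -c(t)\,\frac{\|y\|^2}{1+\|y\|^2}\,\frac{\psi(t)^\top}{\|\psi(t)\|},
 \qquad y(0)=0,
\]
where $c$ is the indicator of $[0,S]$ or of $\T$. This system satisfies {\bf I},
{\bf III} and has first approximation $(A,a)$. By \eqref{max}, along an ordinary
trajectory the function $\theta=-\psi y$ satisfies
\[
 \theta(0)=0,\qquad
 \dot\theta\ge c(t)\|\psi\|\frac{\|y\|^2}{1+\|y\|^2}.
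\]
Since $y\not\equiv0$ on $[0,S]$, we get
$\|\psi(t)\|\,\|y(t)\|\ge\theta(t)\ge\theta(S)>0$ for $t\ge S$.

If \eqref{trans} holds, take the indicator of $[0,S]$. The last inequality gives
$\|y(t)\|\to\infty$. In the general case take $c\equiv1$. If $\|y\|_C\le1$, then
$\theta\le\|\psi\|_C$, while $\dot\theta\ge\theta(S)^2/(2\|\psi\|_C)$ for
$t\ge S$. This is impossible, so $\|y\|_C>1$ for every ordinary control.
\end{proof}

\begin{cor}\label{exact}
Suppose that $x^0$ is not an ordinary trajectory, and that \eqref{sys} belongs to
one of the classes defined by
\[
 \text{\rm(i) {\bf I}, {\bf II};}\qquad
 \text{\rm(ii) {\bf I}, {\bf III}, {\bf IV};}\qquad
 \text{\rm(iii) {\bf I}, {\bf III}, {\bf V}.}
\]
In cases {\rm(i)} and {\rm(ii)}, $x^0$ is realizable in every system of the class
with the same first approximation if and only if no abnormal multiplier satisfies
\eqref{trans}. In case {\rm(iii)} this holds if and only if no abnormal multiplier
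is bounded.
\end{cor}

\begin{proof}
Sufficiency follows from Propositions~\ref{stab} and~\ref{first}. For necessity,
we check that the system of Proposition~\ref{conv} lies in the same class.
Conditions {\bf IV} and {\bf V} involve only $(A,a)$. In case (i), the existence
of a uniformly stable multiplier gives \eqref{lin}, so the new system satisfies
{\bf II$'$}.
\end{proof}

\begin{rem}
Let $r$ be a positive $C^1$ function on $\T$. The substitution $y=(x-x^0)/r$
preserves {\bf I} and replaces $\psi$ by $r\psi$. So the results above also apply
to approximation with error at most $\eps r(t)$. Their other hypotheses are then
imposed on the transformed system, and \eqref{trans} becomes $r(t)\psi(t)\to0$.
\end{rem}

\head{Relaxed equilibria.}
For an individual system with a vanishing abnormal multiplier, the answer depends
on higher-order terms. We examine them for $x^0\equiv0$ in the system
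\begin{equation}\label{eq}
 \dot z=F(z,v),\qquad \dot v=G(z,v)+u,\qquad x=(z,v)\in\R^{m-d}\times\R^d .
\end{equation}
Here $F,G\in C^2$, $F(0)=0$, and $-G(0)$ lies in the interior of
$\operatorname{co}P$ but not in $P$. The control $\eta^0$ is constant, with mean
$-G(0)$. For instance, consider switching between two smooth vector fields
$f_0\pm f_1$ that are nonzero and oppositely directed at the origin. Rectifying
$f_1$ brings this system locally to the form \eqref{eq}.

Put $A_0=F_z(0)$ and $B_0=F_v(0)$. If the mean of a relaxed control stays in the
interior of $\operatorname{co}P$, the maximum condition forces $\psi_v=0$. The
abnormal multipliers $\psi=(\psi_z,\psi_v)$ of such a process are therefore given
by
\begin{equation}\label{sing}
 \psi_v=0,\qquad \dot\psi_z=-\psi_zF_z,\qquad \psi_zF_v=0 .
\end{equation}
In particular, $x^0$ is realizable when $(A_0,B_0)$ is controllable. We treat the
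next case.

\cond{VI} The controllable subspace of $(A_0,B_0)$ is a hyperplane $\ker\ell$.
\medskip

Then $\ell B_0=0$ and $\ell A_0=\mu\ell$ for some real $\mu$. The abnormal
multipliers are the nonzero multiples of $e^{-\mu t}(\ell,0)$, so \eqref{trans}
means $\mu>0$. Define the Hermitian form $Q(x)=\frac12\ell D^2F(0)[x,\bar x]$ on
$\mathbb C^m$. For real $\omega$ put
\[
 Z_\omega=\{(z,v)\in\mathbb C^m:\ \ell z=0,\ \
 (\tfrac\mu2+i\omega)z=A_0z+B_0v\}.
\]
Let $Z$ be the union of all these spaces and of $Z_\infty=\{(z,v):z=0\}$.

\begin{prop}\label{freq}
Under {\bf VI}, the trajectory $x^0\equiv0$ of \eqref{eq} is
\begin{itemize}
\item[\rm a)] realizable if $\mu<0$;
\item[\rm b)] realizable if $Q$ takes both signs on $Z$;
\item[\rm c)] not realizable if $\mu>0$ and $Q$ is strictly positive, or strictly
negative, on all of $Z\setminus\{0\}$.
\end{itemize}
\end{prop}

\begin{proof}
a) No abnormal multiplier is bounded, and Proposition~\ref{first} applies.

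b) We construct relaxed trajectories near $x^0$ that have no abnormal multiplier.
Let $\mathcal V$ be the space of Lipschitz functions $v:[0,T]\to\R^d$ vanishing at
both ends. For small $v\in\mathcal V$ put $E(v)=z(T)$, where $\dot z=F(z,v)$ and
$z(0)=0$. The map $E$ is $C^2$, and
\[
 DE(0)v=z_v(T),\qquad
 \tfrac12\ell D^2E(0)[v,v]=e^{\mu T}\int_0^Te^{-\mu t}Q(z_v,v)\,dt,
\]
where $\dot z_v=A_0z_v+B_0v$ and $z_v(0)=0$. With $\dot v$ as the control, this
linear system is controllable on $\ker\ell\times\R^d$. In particular
$\operatorname{im}DE(0)=\ker\ell$.

By controllability all the $Z_\omega$ have dimension $d$. They depend continuously
on $\omega$ and tend to $Z_\infty$ as $\omega\to\infty$. So each sign of $Q$ is
attained at some $x_*\in Z_\omega$ with $\omega$ finite and nonzero. Take the
solution $\operatorname{Re}(e^{(\mu/2+i\omega)t}x_*)$ of the linear system on
$[1,T-1]$. Join it to zero on $[0,1]$ and on $[T-1,T]$ by solutions of size $O(1)$
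and $O(e^{\mu T/2})$, respectively. This gives $v\in\ker DE(0)$ with
\[
 \int_0^Te^{-\mu t}Q(z_v,v)\,dt=\tfrac T2\,Q(x_*)+O(1)\qquad(T\to\infty).
\]
Fix a large $T$. Then $\ell D^2E(0)$ is indefinite, and hence nondegenerate, on a
plane $\mathcal V_2\subset\ker DE(0)$.

Let $\pi$ be a projection onto $\ker\ell$, and let $\mathcal V_1$ be a subspace
that $DE(0)$ maps isomorphically onto $\ker\ell$. By the implicit function
theorem, for small $v_2\in\mathcal V_2$ the equation $\pi E(v_1+v_2)=0$ has a
$C^2$ solution $v_1(v_2)=O(\|v_2\|^2)$ in $\mathcal V_1$. The function
$v_2\mapsto\ell E(v_1(v_2)+v_2)$ vanishes at $0$ and has a nondegenerate saddle
there. So it has noncritical zeros arbitrarily near $0$. They give arbitrarily
small $v\in\mathcal V$ with $E(v)=0$ and $DE(v)$ surjective.

Extend such a pair $(z,v)$ by zero after $T$. It is a relaxed trajectory, because
$\dot v-G(z,v)$ stays in the interior of $\operatorname{co}P$. For a solution of
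\eqref{sing} along it, $\psi_z(T)$ annihilates the image of $DE(v)$, so $\psi=0$.
By Proposition~\ref{main} this trajectory is realizable. Since $x^0$ is a uniform
limit of such trajectories, it is realizable too.

c) Changing the sign of $\ell$, we may assume that $Q>0$ on $Z\setminus\{0\}$.
There is $C>0$ such that
\begin{equation}\label{fins}
 Q(x)+C\|sz-A_0z-B_0v\|^2\ge C^{-1}\|x\|^2\qquad
 (x\in\mathbb C^m,\ \operatorname{Re}s=\mu/2).
\end{equation}
Otherwise there are unit vectors $x_n\to x$ and numbers $s_n$ on this line with
$Q(x)\le0$ and $s_nz_n-A_0z_n-B_0v_n\to0$. If $(s_n)$ is unbounded, then $z=0$.
If it is bounded, then $sz=A_0z+B_0v$ for a limit point $s$. In that case
$(s-\mu)\ell z=0$, so $\ell z=0$. Either way $x\in Z$, a contradiction.

Let $x$ be a trajectory with $x(0)=0$ and $\|x\|_C$ small. Put
$\rho=F(z,v)-A_0z-B_0v$. Since $\mu>0$,
\[
 \int_0^\infty e^{-\mu t}\ell\rho\,dt=\big[e^{-\mu t}\ell z\big]_0^\infty=0 .
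\]
The Laplace transforms satisfy $s\hat z-A_0\hat z-B_0\hat v=\hat\rho$. Integrate
\eqref{fins} for $\hat x(s)$ along $\operatorname{Re}s=\mu/2$ and apply
Plancherel's theorem. Subtracting the last equality, we obtain
\[
 \int_0^\infty e^{-\mu t}\big(Q(x)-\ell\rho+C\|\rho\|^2\big)\,dt\ \ge\
 C^{-1}\int_0^\infty e^{-\mu t}\|x\|^2\,dt .
\]
By Taylor's formula the bracket is $o(\|x\|^2)$. So $x\equiv0$ whenever $\|x\|_C$
is below a fixed threshold. But $x\equiv0$ is not an ordinary trajectory, because
$-G(0)\notin P$.
\end{proof}

\begin{exa}
Consider the system
\[
 \dot z_1=v,\qquad \dot z_2=\mu z_2+v^2-z_1^2,\qquad \dot v=u\in\{-1,1\}.
\]
Its zero trajectory is realizable if and only if $\mu<2$. Indeed,
$Q=|v|^2-|z_1|^2$ equals $(\mu^2/4+\omega^2-1)|z_1|^2$ on $Z_\omega$, so
Proposition~\ref{freq} covers every $\mu\ne2$. For $\mu=2$ a bounded trajectory
satisfies
\[
 0=\int_0^\infty e^{-2t}(\dot z_1^2-z_1^2)\,dt
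 =\int_0^\infty\Big(\frac d{dt}(e^{-t}z_1)\Big)^2dt,
\]
and therefore vanishes identically. The range $0<\mu<2$ shows that
Corollary~\ref{exact} cannot be read as a criterion for a single system.
\end{exa}

The theorem of \cite{isw1,isw2} covers Lipschitz differential inclusions and
arbitrary positive continuous error bounds, but it moves the initial state.
Proposition~\ref{wave} is a differentiable version of it for families of
trajectories. The nonrealizable trajectory of \cite[Example 4.1]{isw2} is the zero
solution of $\dot x_1=x_2^2$, $\dot x_2=x_3^2$, $\dot x_3=\pm1$. There $A=0$ and
all abnormal multipliers are constant. So \eqref{lin} alone cannot replace
{\bf II}, and in the periodic case boundedness cannot be improved to
\eqref{trans}.

On a bounded interval, the link between relaxation gaps and abnormality goes back
to Warga \cite{warga} and was extended in \cite{pv,pr,fm}. The use of Ekeland's
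principle for this purpose comes from that literature. The bare existence of an
abnormal multiplier in Proposition~\ref{main} could also be obtained by combining
finite-horizon controllability results of this kind with \cite{isw1}. What we add
is the condition at infinity, its exactness, and the test for equilibria.

Multipliers obtained as limits of adjoint variables that vanish at ever later
times were studied by Seierstad \cite{sei} and Khlopin \cite{kh1,kh2,kh3}. The
passage from such a limit to a transversality condition by means of stability is
taken from \cite{kh1}. Those papers concern optimal processes, for which a single
terminal zero suffices and ordinary Lyapunov stability gives
$\liminf\|\psi\|=0$. Example~\ref{nonuni} shows that neither feature carries over
to the present problem.

The proof of Proposition~\ref{first} uses the usual perturbation argument for
dichotomies \cite{cop}, together with an invariant cone argument familiar from
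constrained controllability and weak stability \cite{bra,smi}. The proof of
Proposition~\ref{freq} uses the second-order test for openness of the endpoint map
\cite[Ch.~20]{as} and Popov's frequency method \cite{pop}.

Proposition~\ref{freq} leaves open the case where $\mu=0$ and $Q$ does not change
sign on $Z$, and the case where $\mu>0$ and $Q$ is semidefinite but not definite
on $Z$. We have also not treated systems that are merely Lipschitz in $x$. For them
one would need a substitute for the $C^1$ estimate in Proposition~\ref{wave}.

\end{document}
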